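# On spurious regressions with unknown break dates: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a regression between two series whose linear trends have up to $K$ breaks each, of arbitrary size and at unknown dates. The errors are independent Gaussian AR(1) processes with roots anywhere in $[0,1]$. For $K$ up to a small multiple of the sample size $T$, we find, up to constant factors, the smallest slope that can be distinguished from a spurious one. One procedure attains this rate given only the bound $K$, and no procedure improves on it even if the roots are known. With an integrated regressor, a stationary error and $2\le K\le T^{1-\epsilon}$, the rate is $K/(T\log^2K)$, against $\sqrt K/T$ for known dates. Thus, once $K\to\infty$, no method of estimating the dates can uniformly replace knowledge of them. The rate $K/(T\log^2K)$ is also attained under iid innovations with finite variance.

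## I. Introduction

That unrelated trending series can appear related has been known since Yule (1926), Granger and Newbold (1974) and Phillips (1986). Noriega and Ventosa-Santaulària (2007) document the effect under deterministic, stochastic and broken trends. McCallum (2010) argues that a correction for autocorrelation is an adequate remedy. Martínez-Rivera and Ventosa-Santaulària (2012) reply that this depends on the data-generating process (DGP).

Wu, You and Zou (2016) seek one remedy for all these mechanisms. They add the trend and its breaks to the regression and apply feasible generalized least squares (GLS), for three pairings of trend stationary (TS) and integrated (I(1)) series. They take the breaks as known, and suggest estimating them beforehand when they are not. The theory of estimated breaks (Bai and Perron, 1998; Kejriwal and Perron, 2008; Schweikert, 2020) requires them to be large and far enough apart to be located. Yet breaks too small to locate can be shared by both series, and they then act as a lurking variable.

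This paper asks how far any method can separate a genuine relationship from such a variable. For independent Gaussian AR(1) errors, we give matching upper and lower bounds for every pair of roots in $[0,1]$ and every number of breaks up to a small multiple of $T$.

The answer differs sharply across the pairings. In the TS-TS, I(1)-TS and I(1)-I(1) cases, the known-date rate survives exactly when $K=O(\sqrt T)$. In the TS-I(1) case, where a nonzero slope means cointegration, it survives only for bounded $K$. There the rate moves from $\sqrt K/T$ to $K/(T\log^2K)$, for $2\le K\le T^{1-\epsilon}$.

The closest results concern independent Gaussian observations with sparse mean shifts. Comminges et al. (2021) obtain the minimax rate for the noise variance, and Kotekal and Gao (2024) extend its range. Our TS-TS rate has the same form as theirs. We borrow from these papers, and from Jin and Cai (2007) and Cai and Jin (2010), the use of characteristic functions at large arguments for both upper and lower bounds. Schur and Peters (2024) remove a confounder that is sparse in a known basis by robust regression, and prove consistency with upper bounds on the error.

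The new difficulty is that a break acts on every time scale, and an integrated regressor makes many scales equally useful. We show that each break biases a suitable statistic by a bounded total amount over all scales. We also show how a few random breaks can imitate a covariance on all scales at once. To our knowledge, neither the TS-I(1) rate nor the formula for general roots has appeared before.

Section II gives the DGPs and the procedure, Section III the results, and Section IV an example. Section V concludes. Appendix A proves the propositions, using two lemmas from Appendix B.

## II. DGPs and specifications

For $t=1,\dots,T$ we observe

$$x_t=f_t+u_t,\qquad y_t=\gamma x_t+g_t+v_t,$$

$$u_t=\phi_xu_{t-1}+\varepsilon_{xt},\qquad v_t=\phi_yv_{t-1}+\varepsilon_{yt},\qquad \phi_x,\phi_y\in[0,1].$$

An error process is stationary if its root is below one, and starts from zero otherwise. The two innovation sequences have mean zero and are independent of each other. TABLE 1 lists the further assumptions used below.

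TABLE 1
*Assumptions on the innovations*

| No. | $\varepsilon_{xt}/\sigma_x$ and $\varepsilon_{yt}/\sigma_y$ are each |
|---|---|
| 1 | iid standard normal |
| 2 | stationary Gaussian, with spectral density between $1/(2\pi A)$ and $A/(2\pi)$ |
| 3 | iid with unit variance, with a law that does not depend on $T$ |

The trends $f$ and $g$ are nonrandom members of $\mathcal F_K$, the class of sequences that are affine in $t$ on each of at most $K+1$ intervals partitioning the sample. Levels and slopes may both break, with no restriction on size or spacing. When $\gamma=0$ the series are independent, so any rejection of $H_0:\gamma=0$ is spurious. As in Wu, You and Zou (2016), a label such as TS-I(1) describes first $y$ under $H_0$ and then $x$.

Write $a=1-\phi_x$, $b=1-\phi_y$, $N=\max(K,aT)$ and $\ell(z)=\log(e+z)$. Define

$$\rho(n)=\frac{K+\sqrt n}{\ell(K^2/n)\,\ell\big(\min(K^2,T)/n\big)},$$

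$$r=\frac1T\min\Big\{\rho(T),\frac{\rho(N)}b\Big\},\qquad r_0=\frac1T\min\Big\{\sqrt T,\frac{\sqrt N}b\Big\},\tag{1}$$

where division by zero gives $+\infty$. These will be the rates for unknown and for known dates.

The procedure has four steps. A scale $m\in\{1,2,4,\dots\}$ is always paired with $n=T/m$. Both are called *admissible* if $n\ge C_0K$, where $C_0$ is a large constant.

*Step 1 (filtering).* For $t=0,\dots,T-3m$ let

$$D_mz_t=\sum_{i=1}^m(z_{t+i}-2z_{t+m+i}+z_{t+2m+i}),\qquad X_t=D_mx_t,\quad Y_t=D_my_t.$$

The filter removes a trend that is affine on its window. We keep all $T_m=T-3m+1$ translates, as in Coifman and Donoho (1995).

*Step 2 (pilot values).* Let $\hat s_m$ be the median of $|X_t|$. Let $\tilde\gamma_m$ be the median of $Y_t/X_t$, and $\hat\kappa_m$ half the interquartile range of these ratios. Undefined quantities may be given any value.

*Step 3 (one scale).* Given $L>0$, put $\epsilon_L=\frac12e^{-52L^2}$ and

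$$\Phi_m(p,q;c)=\frac1{T_m}\sum_t\exp\Big\{\frac{iL}{\hat s_m}\Big(pX_t+q\,\frac{Y_t-cX_t}{\hat\kappa_m}\Big)\Big\},$$

$$G_m(c)=\int_{-1}^1\!\int_{-1}^1pq\,\log\max\{|\Phi_m(p,q;c)|,\epsilon_L\}\,dp\,dq.$$

Let $\hat\gamma_{m,L}$ be the smallest minimizer of $|G_m(c)|$ over $|c-\tilde\gamma_m|\le\hat\kappa_m$.

*Step 4 (pooling).* For each admissible $n_0$, set $Q=K^2/n_0$ and $L^2=\ell(Q)/500$. The *band* of $n_0$ consists of the admissible scales with $n_0\le n\le n_0\max(1,\sqrt Q)$. Summing over the band, put

$$W=\sum\frac n{\hat\kappa_m},\qquad\hat\gamma(n_0)=\frac1W\sum\frac n{\hat\kappa_m}\hat\gamma_{m,L},\qquad\hat r(n_0)=\frac{K+\sqrt{n_0}}{W\ell(Q)}.$$

Report $\hat\gamma$ and $\hat r$ at the $n_0$ that minimizes $\hat r(n_0)$.

No break is dated, and no root is estimated or pretested.

## III. Limits of a solution to the spurious regression problem

**Bounds for arbitrary roots**

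*Proposition 1.* Fix $\alpha\in(0,1)$ and $A\ge1$. There are constants $C_0,C_1,C$, depending only on $\alpha$ and $A$, with the following property. Under Assumption 2, for $1\le K\le T/C_0$, all $\phi_x,\phi_y\in[0,1]$, all $\gamma$ and all $f,g\in\mathcal F_K$,

$$P\Big(|\hat\gamma-\gamma|\le C_1\hat r\le C\frac{\sigma_y}{\sigma_x}r\Big)\ge1-\alpha.$$

*Proof.* See Appendix A.

The test that rejects when $|\hat\gamma|>C_1\hat r$ therefore has size at most $\alpha$ in finite samples. Its power is at least $1-\alpha$ when $|\gamma|>2Cr\sigma_y/\sigma_x$. The next result shows that this order cannot be improved.

*Proposition 2.* Let Assumption 1 hold, with known roots and variances, and let $1\le K\le T$. If $|\gamma_1|\le\delta r\sigma_y/\sigma_x$, then every test $\psi$ satisfies

$$\inf_{f,g\in\mathcal F_K}E_{\gamma_1,f,g}\,\psi\ \le\ \sup_{f,g\in\mathcal F_K}E_{0,f,g}\,\psi+C\delta,$$

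where $C$ is an absolute constant. This remains true if only slope breaks are allowed.

*Proof.* See Appendix A.

An estimator yields a test by choosing the nearer of $0$ and $\gamma_1$. Hence $r\sigma_y/\sigma_x$ is the minimax rate for estimation as well as for testing. For comparison, we record what knowledge of the dates would deliver.

*Proposition 3.* Let Assumption 1 hold with $1\le K\le T/C_0$, and suppose that the roots, variances and break dates are known.

(i) Regress $y$ by GLS on $x$, a linear trend and the level and slope break dummies. Given $x$, the estimate of $\gamma$ is normal and unbiased. With probability at least $1-\alpha$, its standard error is at most $Cr_0\sigma_y/\sigma_x$, where $C_0$ and $C$ depend only on $\alpha$.

(ii) For some choice of dates, Proposition 2 holds for the trends with those dates, with $r_0$ in place of $r$.

*Proof.* See Appendix A.

TABLE 2 evaluates (1) for fixed roots.

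TABLE 2
*Order of the smallest detectable slope (Assumption 1, fixed roots and variances, $1\le K\le T/C_0$)*

| Case | Dates known | Dates unknown |
|---|---|---|
| TS-TS, I(1)-TS, I(1)-I(1) | $\dfrac1{\sqrt T}$ | $\dfrac{K+\sqrt T}{T\,\ell(K^2/T)}$ |
| TS-I(1) | $\dfrac{\sqrt K}T$ | $\dfrac K{T\,\ell(K)\,\ell(\min(K,T/K))}$ |

*Remark 1.* Formula (1) also covers roots that vary with $T$. If $\phi_y$ stays away from one, then $r/r_0$ is bounded exactly when $K^2=O(1+T(1-\phi_x))$. The more persistent the regressor, the fewer unknown breaks can be tolerated without loss.

**Regression of a trend stationary process on an integrated process (TS-I(1))**

For $2\le K\le T^{1-\epsilon}$ with $\epsilon>0$ fixed, the last entry of TABLE 2 is of order $K/(T\log^2K)$. Over the whole range of the table, convergence faster than $T^{-1/2}$ is possible exactly when $K=o(\sqrt T\log^2T)$. With known dates, $K=o(T)$ is enough.

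Since $r/r_0\to\infty$ whenever $K\to\infty$, Propositions 2 and 3 have the following consequence.

*Corollary.* Let Assumption 1 hold with fixed variances, $\phi_x=1$ and fixed $\phi_y<1$. Let $K\to\infty$, $K=o(T)$ and $\gamma_T=\sqrt{rr_0}$. At slope $\gamma_T$, the GLS $t$-statistic based on the true dates diverges in probability, uniformly over $f,g\in\mathcal F_K$. Any test that is not given the dates, and whose power at $\gamma_T$ tends to one uniformly over these trends, has size tending to one.

This applies to every method that dates the breaks first and runs feasible GLS afterwards. For some trends, such a method must either miss relationships that the known-date regression detects, or produce spurious ones.

The rate in this case does not require normality.

*Proposition 4.* Let Assumption 3 hold, fix $\alpha,\epsilon\in(0,1)$, and suppose that $K\ge1$, $b>0$ and $N\le T^{1-\epsilon}$. Restrict the admissible scales to $m\ge(\log T)^2$. For all sufficiently large $T$, the conclusion of Proposition 1 holds with $\rho(N)/(bT)$ in place of $r$. The constants and the threshold for $T$ depend only on $\alpha$, $\epsilon$ and the standardized innovation laws.

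*Proof.* See Appendix A.

## IV. An example

Let $u$ be a standard Gaussian random walk, $v$ standard Gaussian white noise, and $K=\lfloor\sqrt T\rfloor$. The rate is $T^{-3/4}$ with known dates and $T^{-1/2}(\log T)^{-2}$ without them.

At $\gamma=T^{-0.6}$, the known-date $t$-statistic is of order at least $T^{0.15}$. Without the dates, the worst-case power of every test exceeds its size by at most $O(T^{-0.1}\log^2T)$.

An informal count explains the two logarithms. At scale $m$ there are about $n=T/m$ independent pairs $(X_t,Y_t)$, with correlation about $\gamma m$. Their total correlation is about $\gamma T$ at every scale, and it is visible when $n<(\gamma T)^2$.

A small triangular bump shared by the two trends costs a few breaks. To stay hidden, the bumps must have standardized height of order $(\log K)^{-1/2}$, so about $\gamma T\log K$ of them are needed at each scale. Scales with $n<K$ can be absorbed into the trends outright, which leaves of order $\log K$ scales. Imitating the slope $\gamma$ thus takes about $\gamma T\log^2K$ breaks.

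## V. Conclusion

Under independent Gaussian autoregressive errors, one procedure controls spurious rejections for deterministic, stochastic and broken trends, and detects genuine slopes at the best possible rate. Ignorance of the break dates matters most in the TS-I(1) case, where any unbounded number of breaks changes that rate.

The results determine orders of magnitude. We have not calibrated the constants for applied use. The procedure also needs an upper bound on the number of breaks and independence of the two error processes.

## Appendix A: Proofs

By rescaling, take $\sigma_x=\sigma_y=1$. The symbols $\lesssim$ and $\asymp$ hide constants of the kind allowed in the proposition concerned. Sums over $m$ run over powers of two.

**Proof of Proposition 1.**

*(a) The filtered errors.* The sequences $U=D_mu$ and $V=D_mv$ are independent and stationary, also at a unit root. Denote their standard deviations by $s_m$ and $s_m'$, and put $\kappa_m=s_m'/s_m$.

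The gain of $D_m$ is $|1-e^{im\omega}|^3/|1-e^{i\omega}|$, and $|1-\phi_xe^{i\omega}|\asymp a+|\omega|$ on $[-\pi,\pi]$. With $h=\min(m,1/a)$, the spectral density of $U$ is therefore $\lesssim m^2h^2\min\{1,(m\omega)^{-2}\}$. It is $\gtrsim m^2h^2$ for $1\le m\omega\le2$. The same holds for $V$ with $b$ in place of $a$, so

$$s_m\asymp\sqrt m\,\min(m,1/a),\qquad\kappa_m\asymp\frac{\max(aT,n)}{\max(bT,n)}.\tag{2}$$

Moreover, the correlation matrices $R_U$ and $R_V$ of the two sequences have spectral norms $\lesssim m$.

It follows that, for measurable functions with $|F_t|\le1$,

$$\operatorname{Var}\Big(\frac1{T_m}\sum_tF_t(U_t/s_m,V_t/s_m')\Big)\lesssim\frac1n.\tag{3}$$

To see this, expand each $F_t$ in products of orthonormal Hermite polynomials. Terms of different bidegrees are uncorrelated. The products of bidegree $(j,k)\ne(0,0)$ have covariance matrix $R_U^{\circ j}\circ R_V^{\circ k}$, where $\circ$ is the entrywise product. By Schur's product theorem, entrywise multiplication by a correlation matrix does not increase the norm of a positive semidefinite matrix. So the variance of the sum is $\lesssim mT_m$. Finally, $T_m\ge T/2$.

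*(b) The pilot values.* Call $t$ *clean* if its window straddles no break of $f$ or $g$. The fraction of other indices is at most $12K/n\le12/C_0$. At a clean $t$, $X_t/s_m$ is standard normal and $(Y_t/X_t-\gamma)/\kappa_m$ is standard Cauchy.

The median of $|N(0,1)|$ lies in $(1/2,1)$, and the Cauchy quartiles are $-1,0,1$. Apply (3) and Chebyshev's inequality to the two empirical distribution functions at finitely many points. For large $C_0$, except with probability $O(1/n)$,

$$\tfrac12\le\hat s_m/s_m\le1,\qquad\tfrac12\le\hat\kappa_m/\kappa_m\le2,\qquad|\tilde\gamma_m-\gamma|\le\kappa_m/2.$$

Let $\Omega$ be the event that this holds at every admissible scale. Summing a geometric series gives $P(\Omega)\ge1-\alpha/2$ for large $C_0$.

*(c) One scale.* Put

$$\Psi(\xi,\eta)=\frac1{T_m}\sum_t\exp\{i\xi X_t/s_m+i\eta(Y_t-\gamma X_t)/s_m'\}.$$

Then $\Phi_m(p,q;c)=\Psi(\lambda L(p+dq),\lambda'Lq)$, where

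$$\lambda=s_m/\hat s_m,\qquad\lambda'=\lambda\kappa_m/\hat\kappa_m,\qquad d=(\gamma-c)/\hat\kappa_m.$$

On $\Omega$, and for $c$ in the search interval, we have $\lambda\in[1,2]$, $\lambda'\in[\frac12,4]$ and $|d|\le2$. The arguments of $\Psi$ thus lie in the box $|\xi|\le6L$, $|\eta|\le4L$. The Jacobian of $(p,q)\mapsto(\xi,\eta)$ is at least $L^2/2$.

For nonrandom arguments, $E\Psi=e^{-(\xi^2+\eta^2)/2}M$, where

$$M(\xi,\eta)=\frac1{T_m}\sum_t\exp\{i\xi D_mf_t/s_m+i\eta D_mg_t/s_m'\},\qquad|M-1|\le\frac{24K}n\le\frac12.$$

Hence $|E\Psi|\ge\epsilon_L$ on the box. The map $z\mapsto\log\max(|z|,\epsilon_L)$ is $1/\epsilon_L$-Lipschitz. Replacing the function $\Psi$ by the function $E\Psi$ therefore changes $G_m(c)$, uniformly in $c$, by at most a constant times

$$Z_{m,L}=\frac1{\epsilon_LL^2}\iint_{\rm box}|\Psi-E\Psi|\,d\xi\,d\eta.$$

By (3), $EZ_{m,L}\lesssim e^{52L^2}/\sqrt n$.

After this replacement, the Gaussian factor contributes $-\frac49\lambda^2L^2d$. For the other factor, $\log|M|=\operatorname{Re}(M-1)+O(K^2/n^2)$, and

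$$\iint pq\cos(pz+qz')\,dp\,dq=-w(z)w(z'),\qquad w(z)=\int_{-1}^1p\sin(pz)\,dp.$$

Let $\chi(z)=\min(|z|,1/|z|)$, with $\chi(0)=0$. Then $|w|\lesssim\chi\le1$, and $\chi(kz)\le\max(k,1/k)\chi(z)$ for $k>0$. In the term with index $t$ we have $z=\lambda LD_mf_t/s_m$. So on $\Omega$, uniformly in $c$,

$$\Big|G_m(c)+\tfrac49\lambda^2L^2d\Big|\lesssim\frac{B_m}n+\frac{K^2}{n^2}+Z_{m,L},\qquad B_m=\frac1m\sum_t\chi(LD_mf_t/s_m).$$

The true slope lies in the search interval, so $|G_m(\hat\gamma_{m,L})|\le|G_m(\gamma)|$. Consequently

$$\frac n{\hat\kappa_m}|\hat\gamma_{m,L}-\gamma|\lesssim L^{-2}\Big(B_m+\frac{K^2}n+nZ_{m,L}\Big).\tag{4}$$

*(d) One band.* Within a band $L$ is constant. In view of (2), apply Lemma B1 to $Lf$ with $\beta=3/2$ for $m\le1/a$, and to $aLf$ with $\beta=1/2$ for $m>1/a$. This gives $\sum B_m\lesssim K$. Also $\sum K^2/n\lesssim K$. Summing (4), we obtain on $\Omega$

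$$|\hat\gamma(n_0)-\gamma|\lesssim\hat r(n_0)\{1+Z^*(n_0)\},\qquad Z^*(n_0)=\frac{\sum nZ_{m,L}}{K+\sqrt{n_0}}.$$

In the band, $\sqrt n\le\sqrt{n_0}(e+Q)^{1/4}$. Further, $K+\sqrt{n_0}\asymp\sqrt{n_0}(e+Q)^{1/2}$ and

$$(1+L)e^{52L^2}\lesssim(e+Q)^{1/8}.\tag{5}$$

Hence $EZ^*(n_0)\lesssim(e+K^2/n_0)^{-1/8}$.

*(e) The selected band.* Define $\bar r(n_0)$ as $\hat r(n_0)$ with $\kappa_m$ in place of $\hat\kappa_m$. On $\Omega$ the two agree within a factor of two. The selected $n_0$ therefore lies in the nonrandom set $\mathcal N=\{n_0:\bar r(n_0)\le4\min\bar r\}$.

For $n_0>K^2$ the band is a single scale, and $\bar r(n_0)\asymp\kappa_m/\sqrt{n_0}$. By (2), on each of at most three intervals this is comparable to a fixed multiple of a nonzero power of $n_0$. So $\mathcal N$ has $O(1)$ elements above $K^2$. For $n_0\le K^2$ the bounds on $EZ^*(n_0)$ are geometrically summable. Thus $\sum_{\mathcal N}EZ^*(n_0)\lesssim1$. By Markov's inequality, $|\hat\gamma-\gamma|\le C_1\hat r$ on $\Omega$ outside an event of probability $\alpha/2$.

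It remains to bound $\min\bar r$. The band of $n_0$ contains

$$1+\big\lfloor\log_2\min\{T/n_0,\max(1,\sqrt Q)\}\big\rfloor\asymp\ell\big(\min(K^2,T)/n_0\big)$$

scales. For $n\ge aT$, (2) gives $n/\kappa_m\asymp\max(bT,n)$. Taking $n_0=T$ yields $\bar r\lesssim\rho(T)/T$. The smallest admissible $n_0\ge N$ is at most $2C_0N$, and it yields $\bar r\lesssim\rho(N)/(bT)$. Hence $\hat r\lesssim r$ on $\Omega$. ∎

**Proof of Proposition 2.**

Subtracting $\gamma_1x/2$ from $y$, and changing signs if necessary, reduces the problem to comparing slopes $-\gamma$ and $\gamma$. We may take $\gamma=\delta r$, with $\delta$ below a small absolute constant. We shall put a prior on the trends under each slope.

*(a) A system of triangles.* Let $m_1$ be the least power of two that is at least $2T/K$. Let $m_0$ be the largest power of two not exceeding $\min(m_1,1/a)$. Then

$$am_0\le1,\qquad T/m_0\ge N/4.$$

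Call $m_0=m_1$ *Case I*. In the remaining *Case II*, $am_0>1/2$.

Extend the sample to $t=0,\dots,T'$, where $T'\le5T$ is the least multiple of $m_0$ that is at least $T$. Extra observations can only help the test. Call the multiples of $m_0$ *nodes*. If $b=0$, give $v$ an independent $N(0,m_0)$ starting value, which merely randomizes the intercept of $g$.

For $m=2,4,\dots,m_0$, place on each interval $[jm,(j+1)m]$ a *tent* $\Lambda$ with slopes $\pm m^{-1/2}$ that vanishes at the ends and outside. Its coefficient is

$$\theta=m^{-1/2}\big(2u_{(j+1/2)m}-u_{jm}-u_{(j+1)m}\big).$$

In Case II, add for each node $s$ a *hat* of scale $m_0$. It equals $\sqrt{m_0}$ at $s$, vanishes at the other nodes and is linear in between. Its coefficient is $\theta=u_s/\sqrt{m_0}$.

Tents and hats are called *atoms*. A *level* is the set of all tents of one scale, or the set of all hats. A level of scale $m$ has $\lesssim n=T/m$ atoms.

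In Case I, let $P$ subtract from a sequence its linear interpolant at the nodes. In Case II, let $P$ be the identity. Successive midpoint interpolation (the Faber–Schauder expansion) gives $Pu=\sum_i\theta_i\Lambda_i$, and $P\Lambda_i=\Lambda_i$. Put

$$S=\operatorname{Cov}(Pu)=\sum_{i,j}\operatorname{Cov}(\theta_i,\theta_j)\Lambda_i\Lambda_j^\top,\qquad S'=\operatorname{Cov}(Pv).$$

*(b) Covariances of the coefficients.* We claim that $\operatorname{Var}\theta_i\lesssim1$. We also claim that, for distinct atoms of scales $m\ge m'$ with supports at distance $D$,

$$|\operatorname{Cov}(\theta_i,\theta_j)|\lesssim(am)^2(m'/m)^{3/2}e^{-aD}.\tag{6}$$

For a tent, $\theta=\langle\Delta u,\Delta\Lambda\rangle$, and the $\Delta\Lambda$ are orthonormal Haar vectors. This settles $a=0$.

Let $a>0$. Tents occur only if $a\le1/2$, and then

$$\operatorname{Cov}(\Delta u_t,\Delta u_{t+k})=\frac{1(k=0)}{\phi_x}-\frac{a\phi_x^{|k|-1}}{1+\phi_x}.$$

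The first term contributes only to the variances. The second has increments in $k$ of size $O(a^2e^{-a|k|})$. A Haar vector of length $m'$ sums to zero and has absolute sum $\sqrt{m'}$. So for two tents the second term contributes $O(a^2m^{1/2}m'^{3/2}e^{-aD})$, as claimed.

For hats, use $am_0\asymp1$ and the autocovariance $\Gamma(k)=\phi_x^{|k|}/(1-\phi_x^2)$ of $u$. Two hat coefficients have covariance $\Gamma/m_0\lesssim e^{-aD}$. A node $s$ is never interior to a tent, so $\Gamma(\cdot-s)$ has second derivative $O(ae^{-aD})$ across the tent. The covariance between a hat and a tent is thus $O(m_0^{-1/2}m'^{3/2}ae^{-aD})$. This proves the claims.

For $a>0$ and a fixed atom of scale $m$, the sum of $e^{-aD}$ over a level of scale $m'\le m$ is $\lesssim1/(am')$. Write $\|\cdot\|_1$ for the sum of the absolute entries of a matrix and $\|\cdot\|_F$ for its Frobenius norm. For all $a\ge0$, the covariance block $\Theta$ of two levels with scales $m\ge m'$ then satisfies

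$$\|\Theta\|_1\lesssim n(m'/m)^{1/2},\qquad\|\Theta\|_F\lesssim\sqrt n\,(m'/m).\tag{7}$$

*(c) Comparison of covariance matrices.* Let $\|z\|_u^2$ and $\|z\|_v^2$ be the quadratic forms of the inverse covariance matrices of $u$ and $v$. When $a=0$, the first is defined on $z_0=0$. The AR(1) likelihood gives

$$\|z\|_u^2=\phi_x\|\Delta z\|^2+a^2\!\!\sum_{0<t<T'}\!\!z_t^2+a(z_0^2+z_{T'}^2)\asymp\|\Delta z\|^2+a^2\|z\|^2+a(z_0^2+z_{T'}^2),$$

$$\|z\|_v^2\le\|\Delta z\|^2+b^2\|z\|^2+(b+1/m_0)(z_0^2+z_{T'}^2).$$

Recall that $\sum z_iz_i^\top\preceq\operatorname{Cov}(u)$ if and only if $\|\sum k_iz_i\|_u\le\|k\|$ for all vectors $k$, and likewise for $v$.

Let $z=\sum k_i\Lambda_i$ be a sum over one level of scale $m$. Then $\|\Delta z\|\lesssim\|k\|$ and $\|z\|\lesssim m\|k\|$. The endpoint values of $z$ vanish for tents and are at most $\sqrt{m_0}\|k\|$ in modulus for hats. So $\|z\|_u\lesssim\|k\|$ and $\|z\|_v\lesssim(1+bm)\|k\|$. Applying $P$, we get for each level

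$$\sum\Lambda_i\Lambda_i^\top\preceq CS,\qquad\sum\Lambda_i\Lambda_i^\top\preceq C(1+bm)^2S'.\tag{8}$$

Next, $\|Pz\|_v\lesssim(1+bm_0)\|z\|_u$ for every $z$. In Case II this follows from $a\asymp1/m_0$. In Case I it follows because $Pz$ vanishes at the nodes, $\|\Delta Pz\|\le\|\Delta z\|$ and $\|Pz\|\le m_0\|\Delta z\|$. As $P^2=P$, we conclude that $S\preceq C(1+bm_0)^2S'$.

By (1), $r\le2$ and $rbm_0\le4\rho(N)/N\le8$. Hence $\gamma^2S\preceq S'/2$ for small $\delta$. For $s\in[-1,1]$ it follows that

$$\Sigma_s:=\begin{pmatrix}S&s\gamma S\\s\gamma S&S'+\gamma^2S\end{pmatrix}\succeq\begin{pmatrix}S/2&0\\0&S'-\gamma^2S\end{pmatrix}\succeq\frac12\begin{pmatrix}S&0\\0&S'\end{pmatrix}.\tag{9}$$

Under slope $\pm\gamma$, the covariance matrix of $(Px,Py)$ is $\Sigma_{\pm1}$.

*(d) Exchanging covariance for breaks.* Apply Lemma B2 with one block for each ordered pair of levels. Let $m$ be the larger scale of the pair. For atoms $i$ of the first level and $j$ of the second, take

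$$p_i=c_0(\Lambda_i,0),\qquad q_j=\frac{c_0(0,\Lambda_j)}{1+bm},\qquad c_{ij}=\frac{\gamma(1+bm)}{c_0^2}\operatorname{Cov}(\theta_i,\theta_j).$$

By (8) and (9), the hypothesis of the lemma holds for a small absolute $c_0$.

Use the same parameter $L_m$ for all blocks with larger scale $m$, and put

$$E_m=r\sqrt n+rbT/\sqrt n.$$

Summing (7) over $m'\le m$, we obtain random mean vectors $\zeta_\pm$ for which the two mixture laws of $(Px,Py)$ satisfy

$$\mathrm{TV}\lesssim\delta\sum_mE_me^{-cL_m^2}.\tag{10}$$

Each of $\zeta_\pm$ is a sum of terms made of one atom in $x$ and one in $y$. The expected number of terms is

$$\lesssim\delta\sum_m\sqrt n\,E_mL_m^2.\tag{11}$$

Take $L_m=0$ if $E_m\le8$. Otherwise take $L_m^2=C\log E_m$, with $C$ so large that $L_m\ge1$ and $e^{-cL_m^2}\le E_m^{-2}$. Then (10) is $\lesssim\delta\sum\min(E_m,1/E_m)\lesssim\delta$, because $E_m$ is always within a factor of two of one of two geometric sequences.

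We now show that (11) is $\lesssim\delta K$. Recall that $N/4\le n\le T$, $rT\le\rho(T)\le K+\sqrt T$ and $rbT\le\rho(N)\le K+\sqrt N$. If $E_m>8$, the larger of its two terms exceeds 4.

- If the larger term is $r\sqrt n$, then $K>\sqrt T$. These scales contribute to the sum in (11) at most a constant times
$$\sum rn\,\ell(r\sqrt n)\lesssim\rho(T)\,\ell(K^2/T)\lesssim K.$$
- If it is $rbT/\sqrt n$, then $K>\sqrt N$ and $n<K^2$. There are $\lesssim\ell(\min(K^2,T)/N)$ such scales, and each contributes $\lesssim\rho(N)\ell(K^2/N)$. Their total is $\lesssim K+\sqrt N\le2K$.

*(e) The priors.* In Case II, let the mean of $(x,y)$ under slope $\pm\gamma$ be $\zeta_\pm$.

In Case I, add to each of the two means an independent linear interpolant of iid $N(0,\tau^2)$ nodal values. The data are equivalent to $(Px,Py)$ together with their nodal values. As $\tau\to\infty$, the joint law of these approaches in total variation the product of the law of $(Px,Py)$ and $N(0,\tau^2I)$. For large $\tau$, the two mixtures of the full data are thus within $O(\delta)$ in both cases.

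Let $f$ be the mean of $x$, and let $g$ be the mean of $y$ minus $(\pm\gamma)f$. Both are continuous and piecewise linear. The interpolants add at most $K/2$ kinks, and each term of $\zeta_\pm$ adds at most six. By (11) and Markov's inequality, both trends have at most $K$ kinks except with prior probability $O(\delta)$. Averaging $\psi$ under the two priors completes the proof. ∎

**Proof of Proposition 3.**

(i) Given $x$, GLS is normal and best linear unbiased. For admissible $m$, compare it with $\sum X_tY_t/\sum X_t^2$, where the sums run over clean $t$. This estimator is linear in $y$ and conditionally unbiased. Since $\|R_V\|\lesssim m$, its conditional variance is $\lesssim ms_m'^2/\sum X_t^2$.

On $\Omega$, at least a quarter of all indices are clean and have $|X_t|\ge s_m/2$. So the variance is $\lesssim\kappa_m^2/n$. Now use (2), once with $n=T$ and once with the smallest admissible $n\ge N$.

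(ii) Since $r_0\lesssim r$, we can repeat the proof of Proposition 2 with $r_0$ in place of $r$ and every $L_m=0$. Now $E_m\le\sqrt{n/T}+\sqrt{N/n}$, so (10) is $O(\delta)$. The vectors $\zeta_\pm$ vanish, and breaks occur at most at the nodes of Case I, which are nonrandom. ∎

**Proof of Proposition 4.**

Formula (2) uses only second moments. Write $U_t/s_m$ as a moving average of the innovations with weights $w_i$, so that $\sum w_i^2=1$.

The coefficients of $D_m$ have absolute sum $4m$ and maximum modulus 2. Their partial sums have absolute sum $O(m^2)$ and maximum modulus $m$. For $a>0$, the coefficients of $(1-\phi_xz)^{-1}$ have absolute sum $1/a$. Those of $(1-z)/(1-\phi_xz)$ always have absolute sum at most 2. With (2), this gives

$$\sum|w_i|\lesssim\sqrt m,\qquad\max|w_i|\lesssim m^{-1/2}\le1/\log T,$$

and likewise for $V$. Normality entered the proof of Proposition 1 in three places.

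First, it gave (3). For $J$-Lipschitz functions $F_t$, the Efron–Stein inequality bounds the variance of the sum by a constant times $J^2Tm$, by the bound on $\sum|w_i|$. So (3) holds with an extra factor $J^2$. The bound on $EZ_{m,L}$ gains a factor $L$, which (5) absorbs.

Second, it was used for the pilot values. By Lindeberg's theorem, $(U_t/s_m,V_t/s_m')$ tends to a standard bivariate normal vector, uniformly over the scales and roots. The finitely many sets used in (b) have boundaries of Gaussian measure zero. Bounding their indicators above and below by fixed Lipschitz functions proves (b) for large $T$.

Third, it gave the leading term in (c). Let $k(\xi)=\log|Ee^{i\xi U_t/s_m}|=\sum_ik_\varepsilon(w_i\xi)$, where $k_\varepsilon$ is the corresponding function for one innovation. Near zero, $k_\varepsilon$ is twice continuously differentiable, with $k_\varepsilon(0)=k_\varepsilon'(0)=0$ and $k_\varepsilon''(0)=-1$. Since $L\lesssim\sqrt{\log T}$, for large $T$ we have $-2\le k''\le-1/2$ on $[-6L,6L]$. The same holds for $V$, so $|E\Psi|\ge\epsilon_L$ on the box as before.

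The term coming from $V$ does not depend on $p$ and integrates to zero. Two integrations by parts give

$$\iint pq\,k(\lambda L(p+dq))\,dp\,dq=\frac{\lambda^2L^2d}4\iint(1-p^2)(1-q^2)\,k''(\lambda L(p+dq))\,dp\,dq.$$

This vanishes at $d=0$ and has modulus at least $\frac29L^2|d|$, which is all that (4) needs.

Finally, $T/(\log T)^2$ exceeds any fixed multiple of $\sqrt{NT}$ for large $T$. The band starting at $n_0\asymp N$ therefore still has $\gtrsim\ell(\min(K^2,T)/N)$ scales. Parts (d) and (e) now give the result. ∎

## Appendix B: Supplementary results

The first lemma bounds the influence of the breaks, summed over all scales.

*Lemma B1.* Let $f\in\mathcal F_K$, $\beta\in\{1/2,3/2\}$ and $\chi(z)=\min(|z|,1/|z|)$. With an absolute constant $C$,

$$\sum_{m=1,2,4,\dots}\frac1m\sum_t\chi(m^{-\beta}D_mf_t)\le CK.$$

*Proof.* Extend the first and last affine pieces of $f$ to half-lines, and let $F_t-F_{t-1}=f_t$. On each piece $I$, $F$ agrees with a polynomial $P_I$ of degree at most two. Also

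$$D_mf_t=F_{t+3m}-3F_{t+2m}+3F_{t+m}-F_t.$$

At scale $m$, call a piece *short* if it has at most $3m$ points, and *long* otherwise. At most $4|I|$ values of $t$ put one of the four points $t+jm$ in $I$. Since $\sum_{m\ge|I|/3}4|I|/m\le24$, the terms in which some point lies in a short piece contribute $O(K)$.

In every other nonzero term, the four points lie in two pieces $I<I'$ that are neighbours among the long pieces. As $m$ grows, pieces are deleted from the list of long pieces, and each deletion creates one new pair of neighbours. So at most $2K$ pairs ever occur. It suffices to bound the contribution of one pair by a constant.

Let $t_0=\min I'$, write $(P_{I'}-P_I)(t_0+z)=\sum_{j=0}^2d_jz^j$, and put

$$p(z)=\sum_{j=0}^2d_jm^{j-\beta}z^j,\qquad H_m=\max_j|d_j|m^{j-\beta}.$$

The first of the four points that lies in $I'$ is $t_0+mz$, for some $z\in\{0,1/m,\dots,1-1/m\}$. Third differences annihilate $P_I$. According as one, two or three points lie in $I'$, the value $m^{-\beta}D_mf_t$ therefore equals

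$$p(z),\qquad p(z+1)-3p(z),\qquad\text{or}\qquad p(z+2)-3p(z+1)+3p(z).$$

These are fixed linear maps of $p$, triangular with diagonal entries $1$, $-2$ and $1$ respectively, and hence invertible. Each image thus has supremum norm $\asymp H_m$ on $[0,1]$.

If $H_m\le1$, the average of $\chi$ over the grid is $\lesssim H_m$. If $H_m>1$, consider the part of $[0,1]$ where the image has modulus at most $H_m^{1/2}$. It consists of at most two intervals, of total length $\lesssim H_m^{-1/4}$ by Remez's inequality for quadratics. Elsewhere $\chi\le H_m^{-1/2}$.

The pair therefore contributes $\lesssim\min(H_m,H_m^{-1/4})+1/m$ at scale $m$. Each $H_m$ belongs to one of three geometric sequences, with ratios $2^{j-\beta}\ne1$. Hence the sum over $m$ is bounded by an absolute constant. ∎

The second lemma trades a change of covariance for a few mean shifts.

*Lemma B2.* For $s\in[-1,1]$, let

$$\Sigma_s=\Sigma_0+s\sum_k\sum_{i,j}c^k_{ij}\big(p_i^kq_j^{k\top}+q_j^kp_i^{k\top}\big),$$

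with finite sums. Suppose that $\Sigma_s\succeq\sum_ip_i^kp_i^{k\top}+\sum_jq_j^kq_j^{k\top}$ for every $s$ and every block $k$. Choose $L_k\in\{0\}\cup[1,\infty)$.

Then there are random vectors $\zeta_\pm$, each a sum of terms $zp_i^k+z'q_j^k$ whose expected number is at most $C\sum_kL_k^2\|c^k\|_1$, such that

$$\mathrm{TV}\big(\zeta_++N(0,\Sigma_1),\ \zeta_-+N(0,\Sigma_{-1})\big)\le C\sum_k\|c^k\|_Fe^{-cL_k^2}.$$

Here $\zeta_\pm$ are independent of the Gaussian vectors, and $c,C>0$ are absolute constants.

*Proof.* Let $\varphi$ be the standard normal density. We first construct an odd function $\nu_L$ with

$$\int|\nu_L|\lesssim L,\qquad\int\frac{(\varphi*\nu_L-\varphi')^2}\varphi\lesssim e^{-2cL^2}.\tag{12}$$

Take $\nu_0=0$. For $L\ge1$, fix an even Schwartz function $h$ whose Fourier transform $\hat h$ takes values in $[0,1]$ and equals one on $[-1,1]$. Put $h_L(z)=Lh(Lz)e^{-2z^2}$ and $\nu_L=h_L'$. The first bound in (12) is immediate.

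For standard normal $Z$ we have $\hat h_L(\xi)=E\hat h((\xi+2Z)/L)$. By Fourier inversion, $e_L=\varphi'*h_L-\varphi'$ satisfies

$$\sup|e_L|\lesssim\int|\xi|e^{-\xi^2/2}P(|\xi+2Z|>L)\,d\xi\lesssim e^{-c'L^2}.$$

Since $|h_L(z)|\lesssim Le^{-2z^2}$, we also have $|e_L(z)|\lesssim L(1+|z|)e^{-2z^2/5}$. Thus

$$\int e_L^2/\varphi\le\sup|e_L|^{1/2}\int|e_L|^{3/2}/\varphi\lesssim L^{3/2}e^{-c'L^2/2},$$

which proves (12).

Now consider the signed measure $c_{ij}^k\nu_{L_k}(z)\nu_{L_k}(z')\,dz\,dz'$ on the tuples $(k,i,j,z,z')$. Let $\mu_+$ and $\mu_-$ be the images of its positive and negative parts under the map to $zp_i^k+z'q_j^k$. Their masses are $\lesssim\sum_kL_k^2\|c^k\|_1$.

Let $P_s$ be the convolution of $N(0,\Sigma_s)$ with the compound Poisson law of intensity $(1-s)\mu_++(1+s)\mu_-$. Take $\zeta_\pm$ to be the compound Poisson vectors at $s=\pm1$. Because $\nu_L$ integrates to zero, the characteristic function of $P_s$ satisfies

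$$\partial_s\hat P_s(\xi)=\hat P_s(\xi)\sum_k\sum_{i,j}c_{ij}^k\big\{-(\xi^\top p_i^k)(\xi^\top q_j^k)-\hat\nu_{L_k}(\xi^\top p_i^k)\,\hat\nu_{L_k}(\xi^\top q_j^k)\big\}.\tag{13}$$

Fix $k$ and $s$. By hypothesis, $P_s$ is the law of

$$\Xi=\sum_iZ_ip_i^k+\sum_jZ_j'q_j^k+\Xi_0,$$

where the $Z_i$ and $Z'_j$ are iid standard normal and independent of $\Xi_0$. Put

$$R(z,z')=\frac{\varphi'(z)\varphi'(z')-(\varphi*\nu_{L_k})(z)\,(\varphi*\nu_{L_k})(z')}{\varphi(z)\varphi(z')}.$$

The $k$th term of (13) equals $E\big[e^{i\xi^\top\Xi}\sum_{i,j}c_{ij}^kR(Z_i,Z_j')\big]$. It is therefore the Fourier transform of a signed measure of total variation at most $E|\sum_{i,j}c_{ij}^kR(Z_i,Z_j')|$.

The function $R$ is odd in each argument, so the variables $R(Z_i,Z_j')$ are orthogonal. By (12), each has $L^2$ norm $\lesssim e^{-cL_k^2}$. The total variation is thus $\lesssim\|c^k\|_Fe^{-cL_k^2}$. Summing over $k$ and integrating over $s$ gives the result, by uniqueness of Fourier transforms. ∎
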